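# REMOVING ARTIFICIAL LOCAL SOLUTIONS FROM SEMIALGEBRAIC REFORMULATIONS AT POLYNOMIAL COST, WITH APPLICATION TO BILEVEL MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Single level reformulations of bilevel problems use auxiliary variables, such as weights and multipliers, and these create local solutions that the original problem does not have. We show that for semialgebraic constraints this defect can always be repaired at polynomial cost. From any description of a set $S$ as the projection of a semialgebraic set defined over the rationals, we compute in polynomial time another one whose projection onto $S$ is open. Local efficient solutions are then preserved for every objective. No convexity, boundedness or constraint qualification is assumed. If $S$ is closed, the new description consists of quadratic equations, and its fibers are compact, connected and continuous.

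We apply this to problems with both levels multiobjective, rational polynomial data, a bounded feasible set, and a convex lower level satisfying Slater's condition. We obtain single level problems of polynomial size whose local efficient solutions represent, as desired, the local efficient solutions, the solutions that are local in the leader's variable only, or the global efficient solutions. The results are structural: the reformulations involve doubly exponential constants, and no constraint qualification is claimed for them.

**Key words:** *bilevel programming, multiobjective programming, implicit variables, local solutions, semialgebraic sets*

**Mathematics Subject Classification:** *90C29, 90C26, 90C33, 14P10*

## 1 Introduction

Most optimality conditions and algorithms for bilevel programs start from a single level reformulation. Bonnel and Morgan [7] studied problems with a multiobjective lower level, and Dempe, Gadhi and Zemkoho [10] derived optimality conditions for them by scalarization. Ye [22] treated a multiobjective upper level. Li, Wan and Zhao [19] considered the optimistic problem with both levels multiobjective,

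$$(BMOP)\qquad \min_{x,y}\ F(x,y)\quad s.t.\quad x\in X,\ \ y\in\psi_{we}(x).\tag{1.1}$$

Here $F:R^n\times R^m\to R^l$, $X=\{x:G(x)\le0,\ H(x)=0\}$, and $\psi_{we}(x)$ is the set of weakly efficient solutions of

$$\min_y\ f(x,y)\quad s.t.\quad g(x,y)\le 0,\tag{1.2}$$

where $f$ has $r$ components and $g$ has $q$ components. We write $\Upsilon$ for the feasible set of (1.1).

For a convex lower level, [19] adds a weight vector $z$ and a multiplier $\mu$ to the variables. This preserves global solutions. A local solution of (1.1), however, is recovered only from local optimality for *all* admissible weights and multipliers [19, Theorems 3.3(iii) and 4.2(iii)]. For example, let $f=(y,-y)$, $0\le y\le1$ and $F=-y$. All weights near $z=(1,0)$ force $y=0$, so the worst feasible point becomes a local solution.

Dempe and Dutta [9] exhibited such artificial local solutions for multipliers. Dempe and Mehlitz did so for weights [11] and for reformulations based on duality [12]. The variable $y$ has the same effect when local optimality is measured in the leader's variable alone [13]. Benko and Mehlitz [4] developed a general theory of these *implicit variables*. Their work and that of Levin, Kileel and Boumal [18] identify the property that excludes artificial local solutions: the set of admissible auxiliary variables must be lower semicontinuous, or equivalently, the projection must be open. Value functions, frontier maps and Moreau envelopes [1, 17] avoid multipliers, but they leave an optimization problem inside the constraints. Stein and Zemkoho [21] recently avoided implicit variables for a class of pessimistic problems. For polynomial data, quantifier elimination removes all auxiliary variables, but the known methods have exponential cost.

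This raises the question whether artificial local solutions are the price of a short explicit reformulation. We prove that for semialgebraic constraints with rational coefficients they are not.

1. Every description of a set by auxiliary variables can be replaced, in polynomial time, by one with an open projection (Theorem 3.4). The auxiliary variables may range over nonconvex, disconnected or unbounded sets.
2. If the set is closed, quadratic equations suffice, and the new auxiliary variables range over compact connected sets that vary continuously (Theorem 4.3).
3. For BMOP with a smooth convex lower level satisfying Slater's condition, this removes the requirement "for all weights and multipliers" (Theorem 5.1). If moreover the data are rational polynomials and $\Upsilon$ is bounded, then $y$, or even $(x,y)$, can itself be treated as auxiliary. In the second case every local efficient solution of the reformulation yields a *global* efficient solution of BMOP (Theorem 5.2).
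4. For a set in $R^d$, the first construction stores $d+2$ copies of the auxiliary variable. For certain linear multiobjective followers, $d$ copies are necessary (Theorem 5.5).

We know of no earlier result of the generality of the first two statements.

The idea is as follows. Write the constraint as $P(a,u)=0$, where $P\ge0$ and $u$ is auxiliary. A zero $u$ may disappear when $a$ moves, but it then leaves behind a point that violates a Łojasiewicz inequality. We keep that point and introduce a new zero on a much smaller scale. The main step is to show that, for $a$ in the unit ball of $R^d$, such violations occur on at most $d$ widely separated scales. Besides the results quoted in Section 2, we use three known devices: the perturbation argument of Ekeland [15], rapidly decreasing sequences in place of infinitesimals (see Koiran [16]), and fiberwise joins (see Basu and Zell [3]).

Section 2 collects the tools. Sections 3 and 4 give the two constructions. Section 5 applies them to BMOP and proves the lower bound.

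## 2 Preliminaries

Norms are Euclidean, $B_d$ is the closed unit ball of $R^d$, and the distance to the empty set is $+\infty$.

### 2.1 Semialgebraic geometry

Polynomials are given by straight-line programs, that is, by lists of additions, subtractions and multiplications starting from the variables and rational constants. Thus $t^{2^k}$ costs $k$ steps. A *formula* is a Boolean combination of polynomial equations and inequalities, and its *size* is its bit length. The polynomials in a formula of size $L$ have degree and coefficient length $2^{O(L)}$.

**Definition 2.1.** A formula $\Phi(a,u)$ is a *description* of $S\subset R^d$ if the fiber $V(a)=\{u:\Phi(a,u)\}$ is nonempty exactly for $a\in S$. The description is *exact* if $V$ is lower semicontinuous on $S$: whenever $a_i\to a$ in $S$ and $u\in V(a)$, there are $u_i\in V(a_i)$ with $u_i\to u$. A second description of $S$ is *decodable* if, from $a$ and any point of its fiber over $a$, a solution $u$ of $\Phi(a,u)$ can be computed with polynomially many arithmetic operations and sign tests.

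Exactness is equivalent to openness of the projection of the graph of $V$ onto $S$.

We use two elementary operations.

- (O1) Introduce a variable for each step of a program.
- (O2) Replace $h\ge0$ by $h=s^2$ with a new variable $s$.

They turn a conjunction of equations and weak inequalities into a system of quadratic equations. Both preserve exactness, and (O1) changes the solution set by a homeomorphism. If the old variables are bounded by $2^{2^{\mathrm{poly}(L)}}$, then so are the new ones.

For a general formula, we first move the negations into the atoms. We replace $h>0$ by $hs^2=1$, apply (O2), replace disjunctions by products and conjunctions by sums of squares, and apply (O1). As in [5], this gives in polynomial time a decodable description $P(a,u)=0$, where $P$ is a sum of squares of polynomials of degree at most two. We call such a $P$ a *normal form*.

**Proposition 2.2.**

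(i) ([2, Theorem 14.16]) *A set defined by a prenex formula of size $L\ge2$ with at most two quantifier blocks can be defined without quantifiers by integer polynomials whose degrees and coefficient lengths are at most $2^{L^{O(1)}}$.*

(ii) ([8]) *Let $h$ be a polynomial of degree $k\ge2$ on $R^p$, with $h(\bar u)=0$ and $\nabla h(\bar u)=0$. Then $\|\nabla h\|\ge C|h|^{1-1/R}$ near $\bar u$ for some $C>0$, where $R=k(3k-3)^{p-1}$.*

(iii) *Let $Y\subset R^d$ be compact and semialgebraic, and let $\kappa:Y\to R$ be semialgebraic. There are compact sets $\emptyset=Y_0\subset Y_1\subset\dots\subset Y_{d+1}=Y$ such that the restriction of $\kappa$ to each $Y_k\setminus Y_{k-1}$ is continuous.*

For (iii), let $Y_{k-1}$ be the closure of the set of discontinuities of $\kappa|_{Y_k}$. The set $Y_k$ splits into finitely many semialgebraic pieces $A$ on which $\kappa$ is continuous. The discontinuities lie in the sets $\overline A\setminus A$, which have smaller dimension [6, Section 2.8]. Hence $Y_0$ is empty.

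**Definition 2.3.** A tuple $(t_1,\dots,t_K)$ is *$M$-separated* if $0<t_k\le t_{k-1}^M$ for all $k$, where $t_0=1/2$.

**Lemma 2.4.** *There is an absolute integer $c$ with the following property. If $E\subset R^K$ is defined by a prenex formula of size at most $L$, $L\ge2$, with at most two quantifier blocks, and $M=2^{L^c}$, then $E$ contains either all $M$-separated tuples or none.*

*Proof.* Let $h$ be a nonzero polynomial supplied by Proposition 2.2(i). Let $\Delta$ be its degree and $\Sigma$ the sum of the absolute values of its coefficients. For a suitable $c$ we have $2^{M-\Delta}>\Sigma$.

Order the exponents of $h$ lexicographically, comparing the last coordinate first, and let $\alpha$ be the smallest. For another exponent $\beta$, let $k$ be the last index with $\beta_k\ne\alpha_k$. Then $\beta_k>\alpha_k$, and every $M$-separated $t$ satisfies

$$t^\beta/t^\alpha\le t_k\,t_{k-1}^{-\Delta}\le2^{\Delta-M}.$$

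So $h(t)$ has the sign of the coefficient of $t^\alpha$, whichever $M$-separated $t$ is taken. □

### 2.2 Multiobjective optimization

We write $v\prec v'$ if $v\le v'$ and $v\ne v'$. A point $\bar\omega\in\Omega$ is an *efficient solution* for $F$ on $\Omega$ if no $\omega\in\Omega$ has $F(\omega)\prec F(\bar\omega)$. It is a *local efficient solution* if this holds within a neighborhood of $\bar\omega$. Weak efficiency is defined with strict inequality in every component.

The next lemma is the vector form of an observation in [4, 18].

**Lemma 2.5.** *Let $W$ be a lower semicontinuous set-valued mapping on $\Omega$ with nonempty values, and let $\bar w\in W(\bar\omega)$. For any $F:\Omega\to R^l$, the point $(\bar\omega,\bar w)$ is a local efficient solution for $F$ on the graph of $W$ if and only if $\bar\omega$ is one on $\Omega$.*

*Proof.* A sequence $\omega_i\to\bar\omega$ with $F(\omega_i)\prec F(\bar\omega)$ lifts to a sequence in the graph that converges to $(\bar\omega,\bar w)$. Conversely, a dominating sequence in the graph projects to one in $\Omega$. □

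For BMOP we use the following assumption.

**(A)** The components of $f$ and $g$ are convex and differentiable in $y$. The mapping $a(x,y):=(\nabla_yf,\nabla_yg,g)(x,y)$ is continuous. For each $x\in X$ there is a $y$ with $g(x,y)<0$.

**Proposition 2.6.** *Under (A), a pair $(x,y)$ with $x\in X$ belongs to $\Upsilon$ if and only if there is $(z,\mu)\ge0$ such that, at $(x,y)$,*

$$\textstyle\sum_i z_i+\sum_j\mu_j=1,\quad z^\top\nabla_yf+\mu^\top\nabla_yg=0,\quad \mu^\top g=0,\quad g\le0.\tag{2.1}$$

*Proof.* The weakly efficient points are the minimizers of $z^\top f$ for nonzero $z\ge0$ [14]. Under Slater's condition these are characterized by the KKT conditions. It remains to exclude $z=0$ in (2.1). In that case $\mu\ne0$ and $\mu^\top g(x,\cdot)$ has minimum value zero, which contradicts Slater's condition. □

## 3 Exact reformulation via flat points

We begin with a lemma that limits the number of scales on which a parameter can behave exceptionally. It will be used twice. From now on, $\varepsilon_0=1/2$.

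**Lemma 3.1.** *Let a compact set $Y\subset R^d$ be given by a description, and let $\Theta(a,\delta,\varepsilon)$ be a formula preceded by one quantifier block. Suppose that some semialgebraic $\kappa:Y\to(0,\infty)$ has the following property.*

$(*)$ *For every $\kappa_0>0$, every sufficiently small $\delta>0$, and then every sufficiently small $\varepsilon>0$, there is $\rho>0$ such that $\|a-b\|\ge\rho$ whenever $a,b\in Y$, $\Theta(a,\delta,\varepsilon)$ holds and $\kappa(b)\ge\kappa_0$.*

*Then one can compute in polynomial time a power of two $M$, written in binary, such that no $a\in Y$ and no $M$-separated tuple $(\delta_1,\varepsilon_1,\dots,\delta_{d+1},\varepsilon_{d+1})$ satisfy $\Theta(a,\delta_k,\varepsilon_k)$ for all $k$.*

*Proof.* Let $E$ be the set of all tuples for which such an $a\in Y$ exists, with no separation required. It has a prenex definition of polynomial size with at most two quantifier blocks. Take $M$ from Lemma 2.4; this does not require knowledge of $\kappa$. It suffices to find one $M$-separated tuple outside $E$.

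Let $Y_0,\dots,Y_{d+1}$ be given by Proposition 2.2(iii). We choose $\delta_k,\varepsilon_k$ and $\rho_k>0$ recursively so that, for $a\in Y$,

$$\Theta(a,\delta_i,\varepsilon_i)\ \text{ for all } i\le k\quad\Longrightarrow\quad \mathrm{dist}(a,Y_k)\ge\rho_k.\tag{3.1}$$

For $k=0$ take $\rho_0=1$. Given $\rho_{k-1}$, the set

$$C_k=\{b\in Y_k:\mathrm{dist}(b,Y_{k-1})\ge\rho_{k-1}/2\}$$

is a compact subset of $Y_k\setminus Y_{k-1}$. Hence $\kappa\ge\kappa_0$ on $C_k$ for some $\kappa_0>0$. Choose $\delta_k\le\varepsilon_{k-1}^M$, $\varepsilon_k\le\delta_k^M$ and $\rho$ as in $(*)$, and put $\rho_k=\min\{\rho,\rho_{k-1}/2\}$.

Suppose that $a$ satisfies the left side of (3.1) and that $\|a-b\|<\rho_k$ for some $b\in Y_k$. The induction hypothesis gives $b\in C_k$, which contradicts $(*)$. This proves (3.1).

Since $Y_{d+1}=Y$, no $a\in Y$ satisfies the right side of (3.1) for $k=d+1$. So the chosen tuple is not in $E$. □

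Let $P(a,u)$ be a normal form, with $a\in R^d$ and $u\in R^p$, $p\ge1$. Put

$$\Gamma=16^p,\qquad D(a,u)=P(a,u)^{\Gamma-1}-\|\nabla_uP(a,u)\|^\Gamma .$$

The polynomial $D$ has a program of polynomial size. We call $u$ a *flat point* for $a$ if $D(a,u)>0$. This implies $P(a,u)>0$.

The next lemma shows that a zero can always be continued, either as a zero or as a flat point.

**Lemma 3.2.** *If $P(\bar a,\bar u)=0$ and $a_i\to\bar a$, then there are $u_i\to\bar u$ with $D(a_i,u_i)\ge\frac12P(a_i,u_i)^{\Gamma-1}$.*

*Proof.* Let $u_i$ minimize the coercive function $P(a_i,u)^{1/\Gamma}+\|u-\bar u\|/(2\Gamma)$. Comparison with $\bar u$ gives $\|u_i-\bar u\|\le2\Gamma P(a_i,\bar u)^{1/\Gamma}\to0$.

If $P(a_i,u_i)=0$, the gradient vanishes because $P\ge0$, and the inequality holds. Otherwise the gradient of $P^{1/\Gamma}$ at $u_i$ has norm at most $1/(2\Gamma)$. This means $\|\nabla_uP\|\le\frac12P^{1-1/\Gamma}$, and the inequality follows. □

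**Lemma 3.3.** *One can compute in polynomial time a power of two $M$ such that the following cannot occur: $a\in B_d$ has flat points $u_1,\dots,u_{d+1}$ with $P(a,u_k)=\varepsilon_k$ and $\|u_k\|\le1/\delta_k$, and the tuple $(\delta_1,\varepsilon_1,\dots,\delta_{d+1},\varepsilon_{d+1})$ is $M$-separated.*

*Proof.* We apply Lemma 3.1 with $Y=B_d$. The formula $\Theta(a,\delta,\varepsilon)$ states that $a$ has a flat point $u$ with $\delta^2\|u\|^2\le1$ and $P(a,u)=\varepsilon$.

For $b\in B_d$ and $0<\delta\le1$, let $\gamma(b,\delta)$ be the minimum of $1$ and

$$\inf\Big\{P(b,u)+\frac{\|\nabla_uP(b,u)\|^\Gamma}{P(b,u)^{\Gamma-2}}\ :\ \|u\|\le1/\delta,\ P(b,u)>0\Big\}.$$

This function is semialgebraic and nondecreasing in $\delta$. It is also positive. Indeed, a sequence along which the expression tends to zero would accumulate at a zero of $P(b,\cdot)$. Near such a zero the quotient is bounded away from zero by Proposition 2.2(ii), because $4\cdot9^{p-1}\le\Gamma/2$.

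Let $\nu$ bound the degrees of finitely many polynomials that define the graph of $\gamma$, and fix $b$. The graph of $\gamma(b,\cdot)$ has empty interior. So each of its points is a zero of one of these polynomials that does not vanish identically in $(\delta,\gamma)$. Write that polynomial as $\sum_ih_i(\delta)\gamma^i$, and let $h_{i_0}$ be its first nonzero coefficient. Since $0<\gamma\le1$, we get $|h_{i_0}(\delta)|\le\mathrm{const}\cdot\gamma$. Hence $\gamma(b,\delta)\ge c_b\delta^\nu$ for small $\delta$, with $c_b>0$. By monotonicity, the semialgebraic function

$$\kappa(b)=\inf_{0<\delta\le1}\delta^{-\nu}\gamma(b,\delta)$$

is positive on $B_d$.

To verify $(*)$, fix $\kappa_0>0$ and $\delta\in(0,1]$. Let $\Lambda\ge1$ be a Lipschitz constant of $P$ and $\nabla_uP$ on $B_d\times\delta^{-1}B_p$, and let $\varepsilon\le1/(2\Lambda)$. Suppose that $u$ witnesses $\Theta(a,\delta,\varepsilon)$, that $\kappa(b)\ge\kappa_0$, and that $\|a-b\|<\varepsilon^2$. Then

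$$\varepsilon/2\le P(b,u)\le2\varepsilon,\qquad\|\nabla_uP(b,u)\|\le2\varepsilon^{1-1/\Gamma}.$$

Therefore $\kappa_0\delta^\nu\le\gamma(b,\delta)\le(2+4^\Gamma)\varepsilon$, which is false for small $\varepsilon$. So $(*)$ holds with $\rho=\varepsilon^2$. □

We can now prove the first main result.

**Theorem 3.4.** *From any description of a set $S\subset R^d$, one can compute in polynomial time an exact and decodable description of $S$.*

*Proof.* Suppose first that $S\subset B_d$. Let $P$ be a normal form for $S$, and take $M$ from Lemma 3.3.

A *chain* over $a$ consists of a length $j\in\{1,\dots,d+1\}$, positive numbers $\delta_1,\dots,\delta_j$ and points $u_1,\dots,u_j$. With $\varepsilon_k=P(a,u_k)$, we require

$$\delta_k<\varepsilon_{k-1}^M,\qquad\delta_k^2\|u_k\|^2<1,\qquad\varepsilon_k<\delta_k^M\qquad(1\le k\le j),\tag{3.2}$$

$$D(a,u_k)>0\quad(1\le k<j),\qquad\varepsilon_j=0.\tag{3.3}$$

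We store a chain as $(\delta_k,w_k)_{k=1}^{d+1}$, where $w_k=\delta_k^2u_k$ for $k\le j$ and $(\delta_k,w_k)=0$ for $k>j$. Note that $\|w_k\|\le\delta_k$. Taking a disjunction over $j$ and clearing the positive denominators gives a formula of polynomial size for the stored chains.

The last point of a chain is a zero of $P(a,\cdot)$. Conversely, any zero forms a chain of length one with a small $\delta_1$. So the formula is a decodable description of $S$.

To prove exactness, fix a chain of length $j$ over $\bar a$, and let $a_i\to\bar a$ in $S$. Replace $u_j$ by the points $u_j^i\to u_j$ of Lemma 3.2, and keep all other $u_k$ and all $\delta_k$. For large $i$, the strict inequalities in (3.2) and (3.3) hold at $a_i$. Put $\eta_i=P(a_i,u_j^i)$, so that $\eta_i\to0$.

If $\eta_i=0$, we have a chain over $a_i$. If $\eta_i>0$, then all $j$ points are flat for $a_i$, and Lemma 3.3 gives $j\le d$. We may therefore append a zero $u_{j+1}$ of $P(a_i,\cdot)$, with $0<\delta_{j+1}<\eta_i^M$ so small that $\delta_{j+1}\|u_{j+1}\|<1$. The appended stored entries tend to zero. Thus the stored chains over $a_i$ converge to the given one.

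For general $S$, consider the stereographic embedding

$$\sigma(a)=\frac{(2a,\ \|a\|^2-1)}{1+\|a\|^2}\in B_{d+1}.$$

Its graph is given by polynomial equations, so $\sigma(S)$ has a description of polynomial size. Let $V'$ be the fiber mapping constructed above for $\sigma(S)$. Then $V(a)=\{\sigma(a)\}\times V'(\sigma(a))$ has the required properties. □

## 4 Exact reformulation via quadratic equations

The description in Theorem 3.4 uses strict inequalities and disjunctions. Its solution set need not be closed, so a convergent sequence of feasible points may have an infeasible limit. We now remove this defect when $S$ is closed.

The first step is to bound the auxiliary variables. One cannot simply add a bound: the formula "$a=0$ or $au=1$" describes a closed set, but it requires arbitrarily large $u$ near $a=0$.

**Lemma 4.1.** *From any description of a compact set $S\subset B_d$, one can compute in polynomial time a decodable normal form $P$ for $S$ all of whose zeros $(a,u)$ satisfy $\|u\|<1$.*

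*Proof.* Let $P_0(a,u)$, $u\in R^p$, be a normal form for $S$. For $\delta>0$, let $S(\delta)$ be the compact set of all $b$ such that $P_0(b,\cdot)$ has a zero of norm at most $1/\delta$.

Apply Lemma 3.1 with $Y=S$ and with the universally quantified formula $\Theta$ expressing $\mathrm{dist}(a,S(\delta))\ge\varepsilon$. Property $(*)$ holds with $\delta\le\kappa_0$ and $\rho=\varepsilon$ for

$$\kappa(b)=\big(1+\min\{\|u\|:P_0(b,u)=0\}\big)^{-1}.$$

With the resulting $M$, consider the system consisting of $\varepsilon_{d+1}=0$ and, for $k=1,\dots,d+1$,

$$\begin{gathered}\delta_k=\varepsilon_{k-1}^M,\qquad0\le\varepsilon_k\le\delta_k^M,\qquad b_k\in B_d,\qquad w_k\in B_p,\\ (\delta_k^M-\varepsilon_k)\Big[\delta_k^4P_0(b_k,w_k/\delta_k)+\big(\|a-b_k\|^2-\varepsilon_k^2\big)^2\Big]=0.\end{gathered}\tag{4.1}$$

Here $\delta^4P_0(b,w/\delta)$ is a polynomial, since $P_0$ has degree at most four.

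Suppose that the system holds, and let $k$ be the first index with $\varepsilon_k=0$. Then $\delta_k>0$, so the bracket vanishes. Hence $b_k=a$ and $P_0(a,w_k/\delta_k)=0$. This gives $a\in S$ and a decoding.

Conversely, let $a\in S$. Define $\delta_k=\varepsilon_{k-1}^M$ and

$$\varepsilon_k=\min\{\delta_k^M,\ \mathrm{dist}(a,S(\delta_k))\},$$

with $\varepsilon_k=0$ if $\delta_k=0$. Lemma 3.1 forces $\varepsilon_{d+1}=0$. If $\varepsilon_k<\delta_k^M$, let $b_k$ be a point of $S(\delta_k)$ nearest to $a$, and let $w_k/\delta_k$ be a corresponding zero of norm at most $1/\delta_k$. Otherwise put $b_k=0$ and $w_k=0$. This solves the system.

All variables of a solution are bounded by one. Apply (O1) and (O2), and collect the auxiliary variables in a vector. Its norm is less than a computable number $R=2^{2^{\mathrm{poly}(L)}}$, where $L$ is the input size. Substitute $Ru$ for this vector and let $P$ be the sum of the squares of the equations. □

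The second step is to replace the strict inequalities of a chain by weak ones. To keep lower semicontinuity where these become active, we hold two points on each scale and allow weight to move between them.

**Lemma 4.2.** *From any description of a compact set $S\subset B_d$, one can compute in polynomial time an exact and decodable description that is a conjunction of equations and weak inequalities, together with a bound $2^{2^{\mathrm{poly}(L)}}$ on its solutions, where $L$ is the input size.*

*Proof.* Take $P(a,u)$, $u\in R^p$, from Lemma 4.1, and take $M$ from Lemma 3.3 for this $P$.

*Step 1: the construction.* A *weighted point* is a pair $(t,u)$ with $t\ge0$ and $u\in B_p$. It is stored as $(t,tu)$, so $u$ is irrelevant when $t=0$. A *state* over $a\in B_d$ consists of

- numbers $1=\tau_0\ge\tau_1\ge\dots\ge\tau_d\ge\tau_{d+1}=0$;
- weighted points $(\alpha_k,u_k)$ and $(\beta_k,u_k')$ with $\alpha_k+\beta_k=\tau_k$, for $0\le k\le d$;
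- weighted points $(\tau_k,\zeta_k)$, for $1\le k\le d$.

For $0\le k\le d$ we require

$$\alpha_kP(a,u_k)^\Gamma+\beta_kP(a,u_k')^\Gamma\le\tau_{k+1}(\tau_k^2-\alpha_k\beta_k).\tag{4.2}$$

For each $k\ge1$ with $\tau_k>0$ we put $\varepsilon_k=P(a,\zeta_k)$ and require

$$\tau_k\le D(a,\zeta_k),\qquad\tau_k\le\varepsilon_{k-1}^{M^2}-\varepsilon_k.\tag{4.3}$$

The *depth* of a state is the largest $j$ with $\tau_j>0$. By (4.2) for $k=j$, those of $u_j,u_j'$ that have positive weight are zeros of $P(a,\cdot)$. Conversely, any zero gives a state of depth $0$. So states exist exactly over $S$, and they are decodable.

*Step 2: the encoding.* The stored weighted points are the pairs $(t,w)$ with $t\ge0$ and $\|w\|^2\le t^2$. Compute a number $C=2^{2^{\mathrm{poly}(L)}}$ with $P^\Gamma\le C$ on $B_d\times B_p$. The quantity $e=tP(a,u)^\Gamma$ is a continuous function of $(a,t,w)$, and it is the unique solution of

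$$t^{4\Gamma-1}e=\big(t^4P(a,w/t)\big)^\Gamma,\qquad0\le e\le Ct.$$

With these additional variables, (4.2) is a polynomial inequality.

Multiply (4.3) by $\tau_k(\tau_k\tau_{k-1})^{4\Gamma M^2}$. This gives polynomial inequalities in the stored variables. They are equivalent to (4.3) if $\tau_k>0$, and they read $0\le0$ if $\tau_k=0$. Repeated squaring keeps the size polynomial. All variables are bounded by $\max\{1,C\}$.

It remains to prove exactness. Let $a_i\to\bar a$ in $S$. The set of limits of stored states over $a_i$ is closed, so it suffices to treat a dense set of states over $\bar a$. Call a state of depth $j$ *strict* if (4.2) is strict for $k<j$ and (4.3) is strict for $1\le k\le j$.

*Step 3: strict states are dense in each fiber.* Let $k<j$, and suppose that (4.2) is an equality. Let $h$ be its left side minus its right side, viewed as a function of $\beta_k$ with $\alpha_k=\tau_k-\beta_k$. Since $\tau_{k+1}>0$, the function $h$ is strictly concave. If both weights are positive, an arbitrarily small shift of weight therefore makes $h$ negative.

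Otherwise, say $\beta_k=0$. Equality then means $P(\bar a,u_k)^\Gamma=\tau_{k+1}\tau_k$. Take $u'_k$ to be a zero of $P(\bar a,\cdot)$, which does not change the stored state. Then

$$h(\beta)=(\tau_k-\beta)\tau_{k+1}\tau_k-\tau_{k+1}\big(\tau_k^2-(\tau_k-\beta)\beta\big)=-\tau_{k+1}\beta^2,$$

and again a small shift makes $h$ negative.

These shifts affect no other inequality in (4.2) or (4.3). After making them, multiply all $\tau_k,\alpha_k,\beta_k$ with $k\ge1$ by a common factor slightly less than one, keeping the points. The inequalities (4.2) remain strict for $k<j$ and read $0\le0$ for $k\ge j$. The inequalities (4.3) become strict.

*Step 4: strict states can be continued.* Fix a strict state of depth $j$ over $\bar a$. Those of $u_j,u_j'$ that have positive weight are zeros, so they lie in the open unit ball. Replace each of them by the sequence from Lemma 3.2. For large $i$, the new points lie in $B_p$ and the strict inequalities persist at $a_i$.

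Let $\eta_i$ be the largest value of $P(a_i,\cdot)$ at the new points, attained at $\zeta^i$. Then $\eta_i\to0$. If $\eta_i=0$, we already have a state over $a_i$.

Suppose that $\eta_i>0$. Then $\zeta_1,\dots,\zeta_j$ and $\zeta_{j+1}:=\zeta^i$ are flat for $a_i$. For large $i$, their values $\varepsilon_k=P(a_i,\zeta_k)$ satisfy $\varepsilon_k<\varepsilon_{k-1}^{M^2}$. Lemma 3.3, with $\delta_k=\varepsilon_{k-1}^M$, shows that $j+1\le d$. Put

$$\tau_{j+1}=\alpha_{j+1}=2\eta_i^\Gamma/\tau_j,\qquad\beta_{j+1}=0,$$

and let $u_{j+1}$ be any zero of $P(a_i,\cdot)$.

In (4.2) for $k=j$, the left side is at most $\tau_j\eta_i^\Gamma$, and the right side is at least $\frac34\tau_{j+1}\tau_j^2=\frac32\tau_j\eta_i^\Gamma$. For $k=j+1$ both sides vanish. Moreover, $\varepsilon_j$ has a positive limit as $i\to\infty$. Hence, for large $i$,

$$\tau_{j+1}\le\tau_j,\qquad\tau_{j+1}\le\tfrac12\eta_i^{\Gamma-1}\le D(a_i,\zeta^i),\qquad\tau_{j+1}\le\varepsilon_j^{M^2}-\eta_i.$$

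So we have a state over $a_i$. Its new stored entries tend to zero, and the stored states converge to the given one. □

**Theorem 4.3.** *From any description of a closed set $S\subset R^d$, one can compute in polynomial time a system $Q(a,w)=0$ of equations of degree at most two, with rational coefficients, that is an exact and decodable description of $S$. Its fibers over $S$ are compact and connected, and they depend continuously on $a\in S$ in the Hausdorff metric.*

*Proof.* Suppose first that $S\subset B_d$. Apply (O1) and (O2) to the system of Lemma 4.2. With one more slack variable, we may assume that one of the equations is $\|w\|^2=R^2$, where $R$ is a computable bound. This gives an exact description $Q_0(a,w)=0$ of degree at most two, with fibers $V_0(a)$ and a compact solution set.

Now consider the system

$$t^2+t'^2=1,\qquad t^2Q_0(a,v/t)=0,\qquad t'^2Q_0(a,v'/t')=0.$$

It is polynomial, and it contains the equations $\|v\|^2=R^2t^2$ and $\|v'\|^2=R^2t'^2$. Hence its fiber over $a$ is

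$$V_1(a)=\{(t,tw,t',t'w'):\ t^2+t'^2=1,\ \ w,w'\in V_0(a)\}.$$

This description is exact and decodable, and its solution set is compact. Each fiber is path connected. Indeed, rotating $(t,t')$ joins any of its points to one of the form $(1,w,0,0)$. A second rotation joins that point to $(0,0,1,w_*)$, for a fixed $w_*\in V_0(a)$. Compactness of the graph gives upper semicontinuity, and together with exactness this gives Hausdorff continuity.

For a general closed $S$, the set $\sigma(S)\cup\{(0,\dots,0,1)\}$ is compact and has a description of polynomial size. Construct $V_1$ for this set and put $V(a)=\{\sigma(a)\}\times V_1(\sigma(a))$. A last application of (O1) makes all equations quadratic. □

**Remark 4.4.** Closedness cannot be dropped. Suppose that a closed solution set projects openly onto $S$. Then $S$ is locally compact, and many semialgebraic sets are not. For such sets only Theorem 3.4 applies.

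## 5 The transformation of BMOP

We first treat the weights and multipliers as the auxiliary variables. Here the data of BMOP need not be semialgebraic.

**Theorem 5.1.** *Given $m,r,q$, one can compute, in time polynomial in $m+r+q$, a quadratic system $Q$ with the following property. For every BMOP of these dimensions that satisfies (A), the feasible set of*

$$\min_{x,y,w}\ F(x,y)\quad s.t.\quad x\in X,\quad Q\big(\nabla_yf(x,y),\nabla_yg(x,y),g(x,y),w\big)=0\tag{5.1}$$

*projects onto $\Upsilon$. A feasible point $(x,y,w)$ is a local efficient solution of (5.1) if and only if $(x,y)$ is a local efficient solution of BMOP.*

*Proof.* Regard the entries of $a=(\nabla_yf,\nabla_yg,g)$ as independent variables. Then (2.1) describes a set $S$, which is closed because $(z,\mu)$ lies in a simplex. Let $Q$ and its fiber mapping $V$ be given by Theorem 4.3. By Proposition 2.6, for $x\in X$ the set $V(a(x,y))$ is nonempty exactly when $(x,y)\in\Upsilon$. It is lower semicontinuous on $\Upsilon$ because $a(\cdot)$ is continuous. Now apply Lemma 2.5. □

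Theorem 4.3 does not require convex fibers, so the decision variables can also be treated as auxiliary. Write $\omega=(x,y)$, and let $\xi$ be one of the mappings

$$\xi(\omega)=(x,y),\qquad\xi(\omega)=x,\qquad\xi(\omega)=0.$$

Call $\bar\omega\in\Upsilon$ *$\xi$-efficient* if, for some $\delta>0$, no $\omega\in\Upsilon$ with $\|\xi(\omega)-\xi(\bar\omega)\|<\delta$ has $F(\omega)\prec F(\bar\omega)$. The first choice gives local efficiency. The second compares $\bar\omega$ with all reactions, however distant, to nearby decisions of the leader; it is the vector version of local optimality in the original optimistic problem [13]. The third gives global efficiency.

**Theorem 5.2.** *Let $F,G,H,f,g$ be polynomials with rational coefficients. Assume (A), and assume that $\Upsilon$ is bounded. For each of the three mappings $\xi$, one can compute in polynomial time a problem with quadratic equality constraints,*

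$$\min_{s,v,w}\ v\quad s.t.\quad Q(s,v,w)=0,\qquad v\in R^l,\tag{5.2}$$

*with the following properties.*

(i) *Every feasible point decodes to a point $\omega\in\Upsilon$ with $\xi(\omega)=s$ and $F(\omega)\le v$.*

(ii) *A feasible point is a local efficient solution of (5.2) if and only if this $\omega$ is $\xi$-efficient and $F(\omega)=v$.*

(iii) *For every $\xi$-efficient $\bar\omega$, there is a local efficient solution of (5.2) with $(s,v)=(\xi(\bar\omega),F(\bar\omega))$.*

*In particular, for $\xi=0$, the values of the local efficient solutions of (5.2) form exactly the Pareto front of BMOP.*

*Proof.* By Proposition 2.6, $\Upsilon$ is closed, hence compact. So

$$S=\{(\xi(\omega),v):\ \omega\in\Upsilon,\ v\ge F(\omega)\}$$

is closed. It has a description of polynomial size with auxiliary variables $(x,y,z,\mu)$. Theorem 4.3 gives $Q$ and (i).

By Lemma 2.5, a feasible $(s,v,w)$ is a local efficient solution of (5.2) exactly when $(s,v)$ is one on $S$. We claim that this is equivalent to the following statement.

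$(\dagger)$ There is no sequence $\omega_i\in\Upsilon$ with $\xi(\omega_i)\to s$ and $F(\omega_i)\prec v$.

If such a sequence exists, the points $\big(\xi(\omega_i),\,v+(F(\omega_i)-v)/i\big)$ lie in $S$, dominate $(s,v)$ and converge to it. Conversely, dominating points $(s_i,v_i)\to(s,v)$ of $S$ come from points $\omega_i$ with $\xi(\omega_i)=s_i$ and $F(\omega_i)\le v_i\prec v$. This proves the claim.

Let $\omega\in\Upsilon$ satisfy $\xi(\omega)=s$ and $F(\omega)\le v$. Applied to a constant sequence, $(\dagger)$ forces $F(\omega)=v$. Given this equality, $(\dagger)$ says exactly that $\omega$ is $\xi$-efficient. This proves (ii) and (iii). □

**Remark 5.3.** Assumption (A) serves only to provide a closed set with a short description. With Theorem 3.4 in place of Theorem 4.3, the proof of Theorem 5.1 covers other reaction mappings, at the price of strict inequalities and disjunctions. We mention two cases, in both of which the coefficients are continuous functions of $x$.

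- If $f$ and $g$ are affine in $y$, the Pareto efficient reactions are described by (2.1) with $z>0$, without Slater's condition [14].
- If $f$ and $g$ are possibly nonconvex polynomials in $y$, with $m$ and the degree fixed, then efficiency and weak efficiency can be decided with polynomially many arithmetic operations and sign tests [20]. Such a computation yields a description of polynomial size [5].

**Remark 5.4.** Theorem 5.2 does not make BMOP easy to solve. For $\xi=0$, finding a local efficient solution of (5.2) is at least as hard as finding a global efficient solution of BMOP. It shows that the absence of nonglobal local solutions, even in a reformulation of polynomial size, is by itself no evidence of tractability.

Finally, we show that many copies of the weight vector are necessary. Let the leader choose a matrix $A\in R^{m\times r}$, and let the follower minimize $A^\top y$ over $R^m$. Then $\Upsilon=S_{m,r}\times R^m$, where

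$$S_{m,r}=\{A:\ Az=0\ \text{ for some } z\ge0,\ z\ne0\}.$$

A description of $S_{m,r}$ *carries $K$ weights* if there are continuous mappings $z_1,\dots,z_K$ from its solution set to $R^r_+$ such that, at every solution $(A,w)$, some $z_k$ is nonzero and satisfies $Az_k=0$. The usual scalarization carries one weight.

**Theorem 5.5.** *Let $r>m\ge1$. Some exact description of $S_{m,r}$ of polynomial size carries $mr+2$ weights. If an exact description of any size carries $K$ weights, then*

$$K\ge mr-\tfrac12m(m+1)+1.$$

*Proof.* Apply Theorem 3.4 to the description $z\ge0$, $\sum_iz_i=1$, $Az=0$. Each of the $mr+2$ stored vectors $w_k$ has a block that corresponds to $z$. Take the positive parts of these blocks. At the last point of a chain, the block is a positive multiple of an admissible weight. This proves the first statement.

We prove the lower bound in a form suited to induction. Let $\pi:V\to S_{m,r}$ be a continuous open mapping from a topological space, with $0\in\pi(V)$. Let $z_1,\dots,z_K$ be continuous mappings on $V$ as above. We claim that $K\ge1+\sum_{i=1}^m(r-i)$. For $m=0$ this says $K\ge1$, which is clear. Let $m\ge1$.

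Call an index $k$ *invalid* at $v\in V$ if $\pi(v)z_k(v)\ne0$. This is an open condition. Start at a point $v$ over the zero matrix. We change only the first row $a$ of the matrix, and at first keep $a\ge0$.

Suppose that $a$ has at least two zero entries. Choose $k$ with $z_k(v)\ne0$ and $\pi(v)z_k(v)=0$, and choose $i$ with $z_k(v)_i>0$. Then $a_i=0$. Increase $a_i$ slightly; the matrix stays in $S_{m,r}$. By openness, we can move $v$ over the new matrix so that all invalid indices stay invalid and $z_k(v)_i$ stays positive. Now $k$ is invalid as well.

After $r-1$ such steps there are at least $r-1$ invalid indices. After relabeling the columns, $a_1,\dots,a_{r-1}>0=a_r$. Make $a_r$ slightly negative and move $v$ in the same way. Let $U$ be an open neighborhood of $v$ on which $r-1$ fixed indices are invalid.

For $A'\in S_{m-1,r-1}$, let $\iota(A')$ be the matrix with first row $a$ and remaining rows $(A',0)$. By the signs of $a$, the nonzero nonnegative null vectors of $\iota(A')$ correspond to those of $A'$ by deletion of the last coordinate. In particular $\iota(A')\in S_{m,r}$. Put

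$$V'=U\cap\pi^{-1}\big(\iota(S_{m-1,r-1})\big).$$

The mapping $\iota^{-1}\circ\pi:V'\to S_{m-1,r-1}$ is continuous and open, and its image contains $0$. The other $K-(r-1)$ mappings $z_k$, with the last coordinate deleted, satisfy the hypothesis on $V'$. By induction, $K-(r-1)\ge1+\sum_{i=2}^m(r-i)$. □

For $m=1$ the parameter space has dimension $d=r$, and the two bounds are $d$ and $d+2$. So the number of copies in Theorem 3.4 is optimal up to an additive constant two.

## 6 Conclusions

For semialgebraic constraints with rational coefficients, a short reformulation with the correct feasible set can always be turned into a short reformulation with the correct local solutions, for all objectives at once. For closed sets, quadratic equations with compact, connected and continuous fibers suffice. Under (A), this removes the dependence on all weights and multipliers from the local theory of BMOP. For bounded problems with rational polynomial data, it also reduces local efficiency in the leader's variable, and global efficiency, to ordinary local efficiency.

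Our results concern local solutions and not stationary points. We prove that the fibers are continuous, but not that they are Lipschitz continuous. Whether Lipschitz fibers can be obtained at polynomial cost for an arbitrary description of a closed set is not settled here. A positive answer would also preserve stationarity defined by tangent cones.
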